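\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp Thresholds, Exponential Cycles and PSPACE-Completeness\\ of Adversarial Training in Adversarial Robustness Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial training can be modeled as alternating best response between an adversary and a linear classifier. Balcan, Pukdee, Ravikumar and Zhang proved that this process fails to converge on one family of distributions, provided that the number of non-robust features and the regularization are both large. We give a sharp form of their theorem. For atomless features that are independent given the label, we characterize convergence exactly: one non-robust feature with nonzero mean forces a cycle of length two, for every regularization and initialization. For their family, which has a binary feature, we find the optimal signal-to-noise threshold for non-convergence. On the other hand, the general game admits no efficient criterion unless $\mathrm{P}=\mathrm{PSPACE}$. With $d$ features that are independent and two-valued given the label, cycles can have length $2^{\Omega(d)}$, and deciding convergence is PSPACE-complete. With dependent features, it is PSPACE-hard even if the data have a density and every feature is robust.
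\end{abstract}

\section{INTRODUCTION}

Adversarial training (AT) repeatedly attacks the current model and refits the model to the attacked data \citep{madry}. \citet{balcan} studied the exact version of this loop in the Symmetric Linear Adversarial Robustness (SLAR) game, where the model is a soft-margin SVM and the features are independent given the label. The game has a unique equilibrium classifier, and this classifier ignores all non-robust features. Their main theorem says that AT can nevertheless fail to converge. It concerns data with one binary feature and many non-robust ones, and it needs the dimension and the regularization parameter to be large enough.

In this work, we ask exactly when AT converges and what it does otherwise. We obtain four results.
\begin{enumerate}
\item \emph{An exact criterion} (Theorem~\ref{thm:two}). In every SLAR game with atomless features, AT has period at most two from its second iterate on. It converges if and only if each non-robust feature has mean zero and initial weight zero.
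\item \emph{A sharp threshold} (Theorem~\ref{thm:threshold}). Take the distributions of \citet{balcan}, where the binary feature is correct with probability $p\ge 1/2$. AT converges from no initialization as soon as the non-robust features satisfy
\[
\sum_{j}\frac{\mu_j^2}{\sigma_j^2}\ \ge\ \frac{2p-1}{4(1-p)} .
\]
There is no condition on the dimension or the regularization, and the constant is optimal. We also find the optimal threshold for each regularization and perturbation budget.
\item \emph{Exponential cycles and PSPACE-completeness} (Theorem~\ref{thm:pspace}). Within the SLAR game, features with atoms allow AT to simulate any space-bounded computation. The longest cycle in dimension $d$ has length $2^{\Theta(d)}$, and deciding convergence is PSPACE-complete.
\item \emph{Hardness without non-robust features} (Theorem~\ref{thm:dep}). If the features may be dependent, deciding convergence is PSPACE-hard even for data with a density and only robust features.
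\end{enumerate}
Thus the first result needs both independence and the absence of atoms. The third result is our main technical contribution. Its difficulty is that independence gives us no direct way to connect one feature to another. In our construction all features interact through a single scalar, the share of the SVM dual mass carried by each class. We show that this scalar suffices to address a memory and to run a program.

\section{RELATED WORK}

\subsection{Adversarial Robustness}
The closest work is \citet{balcan}. The game, the distributions in Definition~\ref{def:model} and the observation that the adversary reverses the mean of a non-robust feature are theirs. Their data model extends that of \citet{tsipras}. We know of no later improvement of their non-convergence theorem. \citet{bose} showed for logistic regression that the sign attack gives an equilibrium when the robust minimizer has no zero coordinate.

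Other negative results concern different update rules. \citet{hayes} showed that non-robust weights oscillate under gradient descent with a linear loss on Gaussian data. \citet{feng} showed that the adversarial logistic loss can increase infinitely often under constant step sizes, and \citet{xu} studied cycles caused by interactions between batches. \citet{charles} proved an exponential lower bound on the number of rounds when the learner may return an arbitrary separator of the accumulated examples. Our learner has no such freedom, since it minimizes a strongly convex function.

\subsection{Dynamics in Games}
Questions about the long-run behavior of best responses are PSPACE-complete in succinct games with many players \citep{fabrikant}, and replicator dynamics in matrix games can approximate very general dynamical systems \citep{andrade}. \citet{chatz} proved that online gradient descent can encode polynomial-space computations, even for soft-margin SVMs. Their computation is encoded in a sequence of examples, whereas AT solves a population problem exactly in every round. For the related retraining problem of performative prediction, \citet{anag} showed that computing a stable point is PPAD-complete. In our setting the only possible limit is the solution of a convex program, and the hard question is whether AT reaches it.

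\section{SETUP}

Let $(x,y)\in\mathbb{R}^d\times\{-1,1\}$ be random, with $\E\|x\|_2<\infty$ and both labels of positive probability. We write $z=yx$, $\mu=\E z$, $\xi=z-\mu$ and $t_+=\max(0,t)$.

\begin{assumption}[Symmetric means]\label{a:mean}
$\E[z\mid y]=\mu$ for both labels.
\end{assumption}
\begin{assumption}[Conditional independence]\label{a:ind}
Given $y$, the features $x_1,\dots,x_d$ are independent.
\end{assumption}

Fix a budget $\varepsilon>0$ and a regularization parameter $\lambda>0$. Feature $i$ is \emph{robust} if $|\mu_i|>\varepsilon$ and \emph{non-robust} otherwise. It is \emph{atomless} if $\PP(x_i=c\mid y)=0$ for all $c$ and both labels.

\subsection{Symmetric Linear Adversarial Robustness Game}
The adversary chooses a function $\delta$ with $\|\delta(x,y)\|_\infty\le\varepsilon$. The defender chooses $w\in\mathbb{R}^d$ and pays
\[
\E\big(1-yw^\top(x+\delta(x,y))\big)_++\tfrac\lambda2\|w\|_2^2 .
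\]
Under Assumptions~\ref{a:mean} and~\ref{a:ind}, this is the SLAR game. For any distribution, $\delta=-y\varepsilon\sign(w)$ is a best response to $w$, where $\sign(0)=0$. The resulting payment is
\[
\mathcal R(w)=\E\big(1-w^\top z+\varepsilon\|w\|_1\big)_++\tfrac\lambda2\|w\|_2^2 .
\]
Let $w^*$ be the minimizer of $\mathcal R$. In the SLAR game, $w^*$ is the classifier of every pure Nash equilibrium, and $w_i^*=0$ for all non-robust $i$ \citep[Theorems 4--7]{balcan}.

\subsection{Adversarial Training as a Map on Sign Vectors}
For $s\in\{-1,0,1\}^d$, let
\[
\mathcal L_s(w)=\E\big(1-w^\top(z-\varepsilon s)\big)_++\tfrac\lambda2\|w\|_2^2,\qquad W(s)=\argmin_w\mathcal L_s(w).
\]
As in \citet{balcan}, AT starts from some $w^{(0)}$ and iterates
\[
s^{(t)}=\sign(w^{(t)}),\qquad w^{(t+1)}=W(s^{(t)}).
\]
There are $3^d$ sign vectors, so within $3^d$ rounds AT enters a cycle of length at most $3^d$. We say that AT \emph{never converges} if no choice of $w^{(0)}$ gives a convergent sequence.

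\begin{lem}[Limits of AT]\label{lem:limit}
For any distribution, $w^{(t)}$ converges if and only if $s^{(t)}$ is eventually constant. The limit is then a fixed point, $w=W(\sign w)$, and the only possible fixed point is $w^*$.
\end{lem}
\begin{proof}
Since $W$ has finite range, a convergent sequence of iterates is eventually constant. If $w=W(s)$ with $s=\sign w$, then $\mathcal R(v)\ge\mathcal L_s(v)\ge\mathcal L_s(w)=\mathcal R(w)$ for all $v$.
\end{proof}

\section{NON-CONVERGENCE OF ADVERSARIAL TRAINING}

In this section, we first solve the dynamics for atomless features. We then treat the distributions of \citet{balcan}.

Given $w$ and $s$, let $M=w^\top(z-\varepsilon s)$ be the margin. Call a function $\alpha(x,y)\in[0,1]$ \emph{admissible} if almost surely $\alpha=1$ on $\{M<1\}$ and $\alpha=0$ on $\{M>1\}$. We use the standard optimality condition for the SVM, proved in Appendix~\ref{app:svm}.

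\begin{lem}[Optimality]\label{lem:kkt}
For any distribution, $w=W(s)$ if and only if $\lambda w=\E[\alpha(z-\varepsilon s)]$ for some admissible $\alpha$. Any such $\alpha$ has $\E\alpha>0$.
\end{lem}

The first part of the next lemma is Lemma~3 of \citet{balcan}. The second part shows that a feature with nonzero perturbed mean can receive zero weight only if the margin has an atom at $1$.

\begin{lem}[Signs]\label{lem:sign}
In a SLAR game, let $w=W(s)$ and $\nu=\mu-\varepsilon s$. Then $\sign w_i\in\{0,\sign\nu_i\}$ for every $i$. If $\PP(M=1)=0$, then $\sign w=\sign\nu$.
\end{lem}
\begin{proof}
Suppose $w_i\ne0$ and $w_i\nu_i\le0$. Given $y$ and the other features, $w_i(z_i-\varepsilon s_i)$ has mean $w_i\nu_i\le0$. By Jensen's inequality, replacing $w_i$ by $0$ does not increase the expected hinge loss. It strictly decreases the penalty, which is a contradiction.

Now suppose $\PP(M=1)=0$ and $w_i=0$. Then $\alpha=\one\{M<1\}$ is a function of $y$ and the other features. Lemma~\ref{lem:kkt} gives $0=\E[\alpha(z_i-\varepsilon s_i)]=\nu_i\,\E\alpha$, so $\nu_i=0$.
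\end{proof}

\begin{theorem}[Exact dynamics for atomless features]\label{thm:two}
In every SLAR game with atomless features, and for all $\lambda$, $\varepsilon$ and $w^{(0)}$,
\[
s^{(t+1)}=\sign(\mu-\varepsilon s^{(t)})\quad(t\ge0),\qquad w^{(t+2)}=w^{(t)}\quad(t\ge2).
\]
AT converges if and only if $\mu_i=0$ and $w_i^{(0)}=0$ for every non-robust feature $i$. In that case $w^{(2)}=w^*$.
\end{theorem}
\begin{proof}
If $w=0$, then $M=0$. If some $w_i\neq0$, conditioning on $y$ and the other features gives $\PP(M=1)=0$. So Lemma~\ref{lem:sign} yields the recursion. By symmetry, consider a coordinate with $\mu_i\ge0$. The map $s_i\mapsto\sign(\mu_i-\varepsilon s_i)$
\begin{itemize}
\item is constant if $\mu_i>\varepsilon$;
\item has image $\{0,1\}$ and swaps these two values if $\mu_i=\varepsilon$;
\item has image $\{-1,1\}$ and swaps these two values if $0<\mu_i<\varepsilon$;
\item is $s_i\mapsto-s_i$ if $\mu_i=0$.
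\end{itemize}
Hence $s^{(t+2)}=s^{(t)}$ for $t\ge1$, and $s^{(2)}=s^{(1)}$ exactly under the stated condition. Lemma~\ref{lem:limit} completes the proof.
\end{proof}

\subsection{A Sharp Threshold in the Presence of a Binary Feature}

\begin{definition}[\citealp{balcan}, Definition 2]\label{def:model}
Assumptions~\ref{a:mean} and~\ref{a:ind} hold, $d\ge2$, and $y$ is uniform. Given $y$, we have $x_1=y$ with probability $p\in[1/2,1)$ and $x_1=-y$ with probability $q=1-p$. For $j\ge2$, we have $0<\mu_j<\varepsilon$ and $\operatorname{Var}(x_j\mid y)=\sigma_j^2<\infty$.
\end{definition}

The binary feature can put an atom on the margin, and AT can then have a fixed point. Define
\[
\rho^2=\sum_{j=2}^d\frac{\mu_j^2}{\sigma_j^2}\in(0,\infty],\qquad
\lambda_c=(1-\varepsilon)(2p-1-\varepsilon)_+ ,
\]
and, when $\varepsilon<2p-1$,
\[
A=\frac{2q}{1-\varepsilon}+\frac{\lambda}{(1-\varepsilon)^2},\qquad \theta=\frac{A-q}{p}.
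\]
Note that $A>2q$, and that $\lambda<\lambda_c$, $A<1$ and $\theta<1$ are equivalent.

\begin{theorem}[Sharp non-convergence]\label{thm:threshold}
Let the data follow Definition~\ref{def:model}.
\begin{enumerate}
\item[(a)] If $\lambda\ge\lambda_c$, then AT never converges.
\item[(b)] Let $\lambda<\lambda_c$ and $\rho_c=\sqrt{(A-q)(1-A)}/A$. If $\rho>\rho_c$, then AT never converges. For each value $0<\rho\le\rho_c$, there is a distribution with this $\rho$ for which AT has a fixed point.
\item[(c)] Let $\lambda<\lambda_c$, and let $x_2,\dots,x_d$ be nondegenerate Gaussians given $y$. Then AT has a fixed point if and only if $\rho\le p\,\varphi(\Phi^{-1}(\theta))/A$, where $\varphi$ and $\Phi$ are the standard normal density and distribution function.
\item[(d)] If $\rho^2\ge(2p-1)/(4q)$, then AT never converges, whatever $\lambda$, $\varepsilon$ and $d$ are. For each $p>1/2$, no smaller constant has this property.
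\end{enumerate}
\end{theorem}
\begin{proof}
Primes denote coordinates $2,\dots,d$. Let $w$ be a fixed point and $s=\sign w$. For $j\ge2$, a nonzero $s_j$ has the opposite sign to $\mu_j-\varepsilon s_j$, so Lemma~\ref{lem:sign} forces $w'=0$. Since $\mu'\ne0$, the same lemma forces $\PP(M=1)>0$, and so $w_1\ne0$. Then $s_1=\sign(2p-1-\varepsilon s_1)$, which requires $s_1=1$ and $\varepsilon<2p-1$. The margin takes the values $w_1(1-\varepsilon)$ and $-w_1(1+\varepsilon)$, so $w_1=1/(1-\varepsilon)$.

For this $w$, an admissible $\alpha$ equals $1$ when $z_1=-1$, and equals an arbitrary $\beta(z',y)\in[0,1]$ when $z_1=1$. The variable $z_1$ is independent of $(z',y)$. The conditions of Lemma~\ref{lem:kkt} therefore read
\[
\frac{\lambda}{1-\varepsilon}=p(1-\varepsilon)\E\beta-q(1+\varepsilon),\qquad 0=q\mu'+p\,\E[\beta z'].
\]
Thus a fixed point exists if and only if $\varepsilon<2p-1$ and some $\beta\in[0,1]$ satisfies
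\begin{equation}\label{eq:beta}
\E\beta=\theta,\qquad A\mu'=-p\,\E[\beta\xi'].
\end{equation}

(a) We may assume $\varepsilon<2p-1$. Then $\theta\ge1$, so \eqref{eq:beta} would give $\beta=1$ almost surely and $\mu'=0$.

(b) Suppose \eqref{eq:beta} holds. Then every $\sigma_j$ is positive, and $Z=\rho^{-1}\sum_{j\ge2}\mu_j\xi_j/\sigma_j^2$ has mean $0$ and variance $1$. Since $\operatorname{Var}\beta\le\theta(1-\theta)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:Z}
A\rho=-p\,\E[\beta Z]\le p\sqrt{\theta(1-\theta)}=A\rho_c .
\end{equation}
Conversely, take $d=2$, any $\mu_2\in(0,\varepsilon)$ and $\sigma_2=\mu_2/\rho$. Independently of $y$, let $\xi_2/\sigma_2$ be $-\sqrt{(1-\theta)/\theta}$ with probability $\theta$ and $\sqrt{\theta/(1-\theta)}$ otherwise. Then $\beta=r\one\{\xi_2<0\}+(1-r)\theta$, with $r=\rho/\rho_c$, solves \eqref{eq:beta}.

(c) Now $Z$ is standard normal. Let $c=\Phi^{-1}(\theta)$. If $\E\beta=\theta$, the pointwise inequality $(\one\{Z<c\}-\beta)(c-Z)\ge0$ gives $-\E[\beta Z]\le\varphi(c)$. With the equality in \eqref{eq:Z}, this proves necessity. For sufficiency, note that $\E[\xi'\mid Z]=\mu'Z/\rho$. Hence $\beta=r\one\{Z<c\}+(1-r)\theta$, with $r=A\rho/(p\varphi(c))$, solves \eqref{eq:beta}.

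(d) If $\lambda<\lambda_c$, then $(A-q)/A^2\le1/(4q)$ and $1-A<2p-1$, so $\rho_c^2<(2p-1)/(4q)$. As $\varepsilon,\lambda\to0$, we have $A\to2q$, and $\rho_c^2$ tends to this bound. Both claims follow from (a) and (b).
\end{proof}

The hypothesis of the non-convergence theorem of \citet{balcan}, even in its full form, implies $\rho^2>1/(4q)$, so part (d) contains that theorem (Appendix~\ref{app:acc}). Their synthetic experiment uses $p=0.7$ and $2000$ non-robust features with $\mu_j=\sigma_j$. The threshold in (d) is then $1/3$, so one such feature is already enough. They also observed zero robust accuracy in this experiment. The next result, proved in Appendix~\ref{app:acc}, shows that this is what to expect in high dimension.

\begin{prop}[No iterate is robust]\label{prop:acc}
In Definition~\ref{def:model}, suppose that $\sigma_j\le\sigma$ and $0<\gamma\le\mu_j\le\varepsilon-\gamma$ for all $j\ge2$. There is a constant $C=C(\sigma,\gamma,\varepsilon,\lambda)$ such that, for every initialization and every $t\ge1$, the robust accuracy satisfies
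\[
\PP\big((w^{(t)})^\top z>\varepsilon\|w^{(t)}\|_1\big)\le C/d .
\]
In contrast, $w^*$ has robust accuracy $p$ whenever $\varepsilon<2p-1$.
\end{prop}

\section{COMPLEXITY OF ADVERSARIAL TRAINING}

Theorem~\ref{thm:threshold} shows that atoms can stop a weight from oscillating. We now use this effect to compute. A \emph{two-point SLAR game} has a uniform label, $\varepsilon=1$ and rational $\lambda$, and each feature takes two rational values with rational probabilities given each label. All numbers are written in binary.

\begin{theorem}[Exponential cycles and PSPACE-completeness]\label{thm:pspace}
\leavevmode
\begin{enumerate}
\item[(a)] Given a two-point SLAR game and $w^{(0)}\in\{-1,0,1\}^d$, it is PSPACE-complete to decide whether AT converges.
\item[(b)] There is $c>0$ such that, for all large $d$, some two-point SLAR game in dimension $d$ has a cycle of AT of length at least $2^{cd}$. Another such game has an initialization from which AT converges, but only after at least $2^{cd}$ rounds.
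\end{enumerate}
\end{theorem}

By the bound $3^d$, part (b) is optimal up to the value of $c$. Adding arbitrarily small independent Gaussian noise to each feature collapses these cycles to length two, by Theorem~\ref{thm:two}. The proof of Theorem~\ref{thm:pspace} passes through the following discrete system.

\begin{definition}[Signal network]
A signal network has an integer offset $h_0$ and $n$ cells. Cell $i$ has a nonzero integer weight $g_i$, thresholds $a_i,b_i\in\mathbb{Z}+\frac12$ and a direction $e_i\in\{-1,1\}$. The signal of a state $s\in\{-1,0,1\}^n$ is
\[
h=h(s)=h_0+\sum_{i:\,s_i=-1}g_i .
\]
The next state $T(s)$ is obtained by updating all cells at once:
\[
-1\mapsto1,\qquad
1\mapsto\begin{cases}0&\text{if }e_i(h-b_i)>0,\\-1&\text{otherwise,}\end{cases}\qquad
0\mapsto\begin{cases}1&\text{if }g_i(a_i-h)>0,\\0&\text{otherwise.}\end{cases}
\]
We say that a cell \emph{stops} when it moves from $1$ to $0$, and \emph{restarts} when it moves from $0$ to $1$.
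\end{definition}

To realize a network, we use the classical description of an SVM through nearest points of convex hulls \citep{bennett}. Appendix~\ref{app:svm} proves the form we need.

\begin{lem}[Nearest point]\label{lem:near}
Let $\varepsilon=1$, and let $z$ have finite support, with each support point of probability at least $\lambda$. Let $s+v$ be the point nearest to $s$ in the convex hull of the support. If $\|v\|_2\ge1$, then $W(s)=v/\|v\|_2^2$.
\end{lem}

\begin{lem}[AT realizes every signal network]\label{lem:real}
From a signal network with $n$ cells, one can compute in polynomial time a two-point SLAR game with $d=n+2$ such that
\[
\sign W(s,1,1)=(T(s),1,1)\qquad\text{for all }s\in\{-1,0,1\}^n .
\]
\end{lem}
\begin{proof}
Let $B$ be the least integer such that $|h_0|+\sum_i|g_i|$ and all $|a_i|,|b_i|$ are at most $B-1$. Put $\zeta=1/(4B^2)$ and $\eta=2\zeta^2$. For $\vartheta\in[-B,B]$, define the box $P(\vartheta)=\prod_{i=1}^d[l_i(\vartheta),u_i(\vartheta)]$ by
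\begin{align*}
l_i(\vartheta)&=\eta g_i(a_i-\vartheta),& u_i(\vartheta)&=1+\eta e_i(\vartheta-b_i)\qquad(i\le n),\\
l_{n+1}(\vartheta)&=3+\zeta(\vartheta-h_0),& u_{n+1}(\vartheta)&=5,\\
l_{n+2}(\vartheta)&=3-\zeta(\vartheta-h_0),& u_{n+2}(\vartheta)&=5 .
\end{align*}
For $i\le n$, both $|l_i|$ and $|u_i-1|$ are at most $2\eta B^2=\zeta\le1/4$. Also $l_{n+1},l_{n+2}\in[5/2,7/2]$.

Given $y$, draw the $z_i\in\{l_i(yB),u_i(yB)\}$ independently, with mean $1/2$ for $i\le n$ and mean $4$ for $i>n$. Set $x=yz$. Assumptions~\ref{a:mean} and~\ref{a:ind} hold. Each endpoint has conditional probability at least $1/6$, so every support point has probability at least $\lambda:=6^{-d}/2$.

The support of $z$ consists of the vertices of $P(-B)$ and $P(B)$. The endpoints are affine in $\vartheta$, so its convex hull is $\bigcup_{|\vartheta|\le B}P(\vartheta)$. Half the squared distance from $(s,1,1)$ to $P(\vartheta)$ equals
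\[
D(\vartheta)=4+\zeta^2(\vartheta-h_0)^2+\frac12\sum_{s_i=-1}(1+l_i)^2+\frac12\sum_{s_i=0}(l_i)_+^2+\frac12\sum_{s_i=1}(1-u_i)_+^2,
\]
where the sums run over $i\le n$. Differentiating gives
\[
\frac{D'(\vartheta)}{\eta}=\vartheta-h(s)-\sum_{s_i=-1}g_il_i-\sum_{s_i=0}g_i(l_i)_+-\sum_{s_i=1}e_i(1-u_i)_+ .
\]
Together, the three sums have absolute value at most $\zeta\sum_i|g_i|\le1/4$. Since $|h(s)|\le B-1$, the minimizer $\vartheta_s$ of $D$ satisfies $|\vartheta_s-h(s)|\le1/4$. In particular, $\vartheta_s$ and the integer $h(s)$ lie on the same side of every threshold.

Let $v$ be the vector from $(s,1,1)$ to the nearest point of $P(\vartheta_s)$. Its last two coordinates are at least $3/2$. For $i\le n$, the coordinate $v_i$ equals
\[
1+l_i(\vartheta_s)\ \text{ if }s_i=-1,\qquad -(1-u_i(\vartheta_s))_+\ \text{ if }s_i=1,\qquad (l_i(\vartheta_s))_+\ \text{ if }s_i=0 .
\]
So $\sign v=(T(s),1,1)$, and Lemma~\ref{lem:near} finishes the proof.
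\end{proof}

It remains to program a signal network, which we do in Appendix~\ref{app:prog}. A running cell alternates between $1$ and $-1$, and its phase stores one bit. The thresholds for stopping and for restarting are arranged in opposite orders, so that two consecutive signals can delay one chosen cell and no other. Further cells make the next signal an arbitrary function of the present one, which gives a finite controller. Six last cells bring the whole network to rest when the controller halts.

\subsection{Dependent Features}
We finally drop Assumption~\ref{a:ind} and suppose instead that the data have a density. For almost every mean, the existence of a fixed point still has a simple criterion. Whether AT reaches that point is again hard to decide. Both proofs are in Appendix~\ref{app:dep}.

\begin{prop}[Fixed points for generic means]\label{prop:generic}
Fix $\lambda$, $\varepsilon$ and an integrable centered random vector $\xi$ with a density, and let $z=\mu+\xi$. For Lebesgue-almost every $\mu$, AT never converges if and only if $w^*$ has a zero coordinate.
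\end{prop}

\begin{theorem}[Hardness with only robust features]\label{thm:dep}
Let $y$ be uniform and independent of $z$, and let the law of $z$ be an explicitly given finite mixture of uniform distributions on cubes. Deciding whether AT converges from a given $w^{(0)}$ is PSPACE-hard. This holds even if every feature is robust, $\varepsilon=1$, $\lambda\ge1/d$, and no iterate has a zero coordinate.
\end{theorem}

\section{DISCUSSION}
In this work, we showed that non-convergence of AT needs neither high dimension nor strong regularization. With independent atomless features, it is exactly a cycle of length two in the signs of the non-robust weights. If either hypothesis is removed, AT can carry out arbitrary space-bounded computations.

Like the theorem of \citet{balcan}, our results concern exact best responses and the attack $-y\varepsilon\sign(w)$. In both hardness theorems, the initialization is part of the input. The games in Theorem~\ref{thm:pspace} also use an exponentially small $\lambda$ and the convention $\sign(0)=0$, while those in Theorem~\ref{thm:dep} use neither. We leave open whether hardness persists for $w^{(0)}=0$, and whether it persists for independent features when $\lambda/\varepsilon^2$ is only polynomially small.

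\begin{thebibliography}{99}
\bibitem[Anagnostides et~al.(2026)]{anag} I.~Anagnostides, R.~Chauhan, I.~Panageas, T.~Sandholm and J.~Yan. On the computational complexity of performative prediction. arXiv:2601.20180, 2026.
\bibitem[Andrade et~al.(2021)]{andrade} G.~P. Andrade, R.~Frongillo and G.~Piliouras. Learning in matrix games can be arbitrarily complex. \emph{COLT}, 2021.
\bibitem[Balcan et~al.(2023)]{balcan} M.-F. Balcan, R.~Pukdee, P.~Ravikumar and H.~Zhang. Nash equilibria and pitfalls of adversarial training in adversarial robustness games. \emph{AISTATS}, 2023. arXiv:2210.12606.
\bibitem[Bennett and Bredensteiner(2000)]{bennett} K.~P. Bennett and E.~J. Bredensteiner. Duality and geometry in SVM classifiers. \emph{ICML}, 2000.
\bibitem[Bose et~al.(2020)]{bose} A.~J. Bose, G.~Gidel, H.~Berard, A.~Cianflone, P.~Vincent, S.~Lacoste-Julien and W.~L. Hamilton. Adversarial example games. \emph{NeurIPS}, 2020.
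\bibitem[Charles et~al.(2019)]{charles} Z.~Charles, S.~Rajput, S.~Wright and D.~Papailiopoulos. Convergence and margin of adversarial training on separable data. arXiv:1905.09209, 2019.
\bibitem[Chatziafratis et~al.(2019)]{chatz} V.~Chatziafratis, T.~Roughgarden and J.~R. Wang. On the computational power of online gradient descent. \emph{COLT}, 2019.
\bibitem[Fabrikant and Papadimitriou(2008)]{fabrikant} A.~Fabrikant and C.~H. Papadimitriou. The complexity of game dynamics: BGP oscillations, sink equilibria, and beyond. \emph{SODA}, 2008.
\bibitem[Feng and Paudice(2026)]{feng} Y.~Feng and A.~Paudice. Adversarial training with large step sizes: implicit bias, optimization, and sharpness. arXiv:2611.08457, 2026.
\bibitem[Hayes(2020)]{hayes} J.~Hayes. Unique properties of adversarially trained linear classifiers on Gaussian data. arXiv:2006.03873, 2020.
\bibitem[Madry et~al.(2018)]{madry} A.~Madry, A.~Makelov, L.~Schmidt, D.~Tsipras and A.~Vladu. Towards deep learning models resistant to adversarial attacks. \emph{ICLR}, 2018.
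\bibitem[Toffoli and Margolus(1987)]{toffoli} T.~Toffoli and N.~Margolus. \emph{Cellular Automata Machines}. MIT Press, 1987.
\bibitem[Tsipras et~al.(2019)]{tsipras} D.~Tsipras, S.~Santurkar, L.~Engstrom, A.~Turner and A.~Madry. Robustness may be at odds with accuracy. \emph{ICLR}, 2019.
\bibitem[Xu et~al.(2026)]{xu} Y.~Xu, M.~Li, Z.~Shen, Y.~Liu and Z.~Tian. AT-Field: rethinking the games in adversarial training. \emph{AAAI}, 2026.
\end{thebibliography}

\appendix

\section{PROPERTIES OF THE SVM SOLUTION}\label{app:svm}

\begin{proof}[Proof of Lemma~\ref{lem:kkt}]
Write $\tilde z=z-\varepsilon s$. The admissible functions form a convex, weak-$*$ compact subset of $L^\infty$. Hence $\mathcal K=\{\E[\alpha\tilde z]:\alpha\text{ admissible}\}$ is convex and compact. By dominated convergence, the directional derivative of the expected hinge loss at $w$ in direction $v$ is
\[
-\E[\one\{M<1\}v^\top\tilde z]+\E[\one\{M=1\}(-v^\top\tilde z)_+]=\max_{k\in\mathcal K}(-v^\top k).
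\]
So $\partial\mathcal L_s(w)=\lambda w-\mathcal K$, which proves the equivalence. If $\E\alpha=0$, then $w=0$. But then $M=0$ and $\alpha=1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:near}]
Write $s+v=\sum_k\pi_kz^k$ as a convex combination of support points. Since $s+v$ is the nearest point, $v^\top(z^k-s)\ge\|v\|_2^2$ for all $k$, with equality when $\pi_k>0$. So $w=v/\|v\|_2^2$ has margin at least $1$ on the support, and exactly $1$ where $\pi_k>0$. The function
\[
\alpha(z^k)=\frac{\lambda\pi_k}{\|v\|_2^2\,\PP(z=z^k)}\in[0,1]
\]
is therefore admissible, and $\E[\alpha(z-s)]=\lambda w$. Apply Lemma~\ref{lem:kkt}.
\end{proof}

\begin{lem}[Stability]\label{lem:stable}
If $\E\|z-\hat z\|_2\le\tau$, the corresponding minimizers satisfy $\|W(s)-\hat W(s)\|_2^2\le(4\tau/\lambda)\sqrt{2/\lambda}$.
\end{lem}
\begin{proof}
Comparison with $w=0$ puts both minimizers in the ball of radius $\sqrt{2/\lambda}$. On this ball the two objectives differ by at most $\tau\sqrt{2/\lambda}$. By strong convexity,
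\[
\tfrac\lambda2\|W(s)-\hat W(s)\|_2^2\le\mathcal L_s(\hat W(s))-\mathcal L_s(W(s))\le2\tau\sqrt{2/\lambda}.\qedhere
\]
\end{proof}

\section{THE EARLIER CONDITION AND ROBUST ACCURACY}\label{app:acc}

\subsection{Comparison with the Earlier Condition}
The hypothesis of Theorem~10 in \citet{balcan} bounds a supremum over sign vectors by $q$. Taking the zero sign vector and dropping the nonnegative terms that contain $\lambda$, it gives
\[
q>\frac{\big(\sum_{j=1}^d\mu_j^2\sigma_j^2\big)^{1/2}}{2\|\mu\|_2^2},\qquad\text{where }\mu_1=2p-1,\quad\sigma_1^2=4pq .
\]
We may assume $\rho<\infty$. By the Cauchy--Schwarz inequality, $\|\mu\|_2^4\le(\sum_j\mu_j^2\sigma_j^2)(\rho^2+\mu_1^2/\sigma_1^2)$. Since $q\le1/2$ and $(2p-1)^2\le p$, we obtain
\[
\rho^2>\frac1{4q}\Big(\frac1q-\frac{(2p-1)^2}{p}\Big)\ge\frac1{4q}.
\]
Hence Theorem~\ref{thm:threshold}(d) applies.

\subsection{Proof of Proposition~\ref{prop:acc}}
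We may assume that $\sigma\ge1$ and that $d$ is large. Implied constants depend only on $\sigma,\gamma,\varepsilon,\lambda$. Fix any $s$, and let $w=W(s)$ and $\nu=\mu-\varepsilon s$. For $j\ge2$ we have $\gamma\le|\nu_j|\le2\varepsilon$. Take $v=2\nu/\|\nu\|_2^2$. The inequality $(t-1)_+\le t^2/4$ gives
\[
\mathcal L_s(w)\le\mathcal L_s(v)\le\tfrac14\E(v^\top\xi)^2+\tfrac\lambda2\|v\|_2^2\le\frac{\sigma^2+2\lambda}{\|\nu\|_2^2}=O(1/d).
\]
Thus $\|w\|_2^2=O(1/d)$ and, by Jensen's inequality, $w^\top\nu\ge1-O(1/d)$. It follows that
\[
2\varepsilon\sum_{j\ge2}|w_j|\ge w^\top\nu-(1+\varepsilon)|w_1|\ge1-O(d^{-1/2}).
\]
For large $d$, therefore,
\[
w^\top\mu-\varepsilon\|w\|_1\le|w_1|-\gamma\sum_{j\ge2}|w_j|\le-\frac{\gamma}{4\varepsilon}.
\]
The variance of $w^\top z$ is at most $\sigma^2\|w\|_2^2=O(1/d)$, so Chebyshev's inequality gives the bound.

Finally, $w^*$ vanishes on the non-robust features. If $\varepsilon<2p-1$, then $\mathcal R$ decreases from $0$ in the direction of the first coordinate, so $w^*_1>0$. The robust margin $w_1^*(z_1-\varepsilon)$ is then positive exactly when $z_1=1$. \qed

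\section{DECIDING CONVERGENCE IS PSPACE-COMPLETE}\label{app:prog}

\subsection{Memory and Control}
A \emph{machine} has memory cells $s_1,\dots,s_m\in\{-1,0,1\}$ with positive integer weights $g_j$. Put $G=1+\sum_jg_j$. The \emph{reading} is $c=\sum_{s_j=-1}g_j\in\{0,\dots,G-1\}$. The machine also has a control state $\kappa\in\{0,\dots,Q-1\}$, and each control state has a \emph{level} $\ell(\kappa)\in\{0,\dots,m\}$. We number the control states so that $\ell$ is nondecreasing. In one round, $\kappa$ is replaced by $F(\kappa,c)$ for a given function $F$. At the same time, memory cell $j$ is updated by
\[
-1\mapsto1,\qquad
1\mapsto\begin{cases}0&\text{if }\ell(\kappa)\ge j,\\-1&\text{otherwise,}\end{cases}\qquad
0\mapsto\begin{cases}0&\text{if }\ell(\kappa)\ge m+1-j,\\1&\text{otherwise.}\end{cases}
\]
The next lemma selects a cell by the coincidence of two signals, in the spirit of magnetic-core memory.

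\begin{lem}[Writing]\label{lem:write}
Suppose the memory is in $\{-1,1\}^m$. The level sequence $(0,0)$ restores it. The sequence $(j,m+1-j,0,0)$ sets $s_j=-1$, and the sequence $(0,j,m+1-j,0)$ sets $s_j=1$. Both leave all other cells as they were.
\end{lem}
\begin{proof}
A round at level $0$ negates a memory in $\{-1,1\}^m$. Under the levels $(j,m+1-j,0)$, cell $i$ moves as follows, where $*$ is $0$ or $-1$:
\[
\begin{array}{ll}
-1\to1\to*\to1&\text{for every }i,\\
1\to0\to1\to-1&\text{for }i<j,\\
1\to0\to0\to1&\text{for }i=j,\\
1\to-1\to1\to-1&\text{for }i>j.
\end{array}
\]
These three rounds set $s_j=1$ and negate every other cell. Composing with one round at level $0$, on either side, gives the result.
\end{proof}

Define $f(G\kappa+c)=G\,F(\kappa,c)$ on $\{0,\dots,GQ-1\}$. A \emph{jump} is a half-integer $b\in(0,GQ-1)$ with $\Delta_b:=f(b+\frac12)-f(b-\frac12)\ne0$. By adding an unused control state if necessary, we assume that the initial control state is a value of $F$.

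\begin{lem}[Control]\label{lem:control}
A machine with $J$ jumps is simulated, round for round, by a signal network with $m+2J$ cells whose signal is always $G\kappa+c$. All its weights are positive, and all its thresholds lie in $[-\frac12,GQ-\frac12]$.
\end{lem}
\begin{proof}
The level is a nondecreasing function of $h=G\kappa+c$. So each memory cell is a network cell with direction $1$ and suitable thresholds in the stated range.

For each jump $b$, add two identical cells, called twins. They have weight $|\Delta_b|$, stopping threshold $b$, direction $-\sign\Delta_b$ and restarting threshold $GQ-\frac12$. Suppose that $0\le h\le GQ-1$ and that exactly one of the twins is in state $1$. The other twin moves to $1$, whether it is at $0$ or at $-1$. The first moves to $-1$ if $\Delta_b(h-b)>0$, and to $0$ otherwise. So again exactly one twin is in state $1$, and the total contribution of all twins to the next signal is
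\[
\sum_b|\Delta_b|\,\one\{\Delta_b(h-b)>0\}.
\]
This function of $h$ has the same increments as $f$. It therefore equals $f(h)-h_0$ for an integer $h_0$, which we take as the offset. If the current signal is $G\kappa+c$, the next one is $G\,F(\kappa,c)$ plus the next reading, as required.

To start the induction, choose $h$ such that $f(h)/G$ is the initial control state. Put the twins in the states they would have after receiving $h$.
\end{proof}

\subsection{Bringing the Network to Rest}
The network of Lemma~\ref{lem:control} keeps oscillating after its computation has ended. We now make it stop.

\begin{lem}[Shutdown]\label{lem:stop}
Suppose that the machine either never enters control state $0$, or first enters it at an even time $\tau$. One can add six cells to the network of Lemma~\ref{lem:control} and change its offset so that the following holds. In the first case, the orbit is not eventually constant. In the second case, it reaches a fixed point, and does so only after time $\tau$.
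\end{lem}
\begin{proof}
Let $H=GQ+|h_0|+\sum_ig_i$, where the sum is over the old cells. Increase the offset by $2H$, and add the following six cells:
\[
\begin{array}{c|cccccc}
\text{new cell }r&0&1&2&3&4&5\\\hline
\text{weight}/(2H)&1&-1&1&2&-3&-2\\
\text{initial state}&1&-1&1&-1&1&-1\\
\text{stops if}&h<G&k\le-1&k\ge1&k\le-2&k\le-1&k\ge1
\end{array}
\]
Here $k$ is $1$ plus the sum of the values $\text{weight}/(2H)$ over the new cells in state $-1$. The signal is $h=h_{\rm old}+2Hk$, and $|h_{\rm old}|<H$ in every state. So each condition on $k$ is a threshold condition on $h$. We place the restarting thresholds of the new cells outside the range of the signal, on the side that prevents them from ever restarting.

While all six run, the even-numbered cells are in state $1$ at even times, and $k=1+(-1+2-2)=0$. At odd times the odd-numbered cells are in state $1$, and $k=1+(1+1-3)=0$. So the simulation is undisturbed, and no new cell stops until $h<G$ at an even time. This settles the first case.

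In the second case, the table shows successively that cell $r$, and no other new cell, stops on receiving the signal of time $\tau+r$. The values of $k$ are
\[
\begin{array}{c|ccccccc}
\text{time}&\tau&\tau+1&\tau+2&\tau+3&\tau+4&\tau+5&\text{later}\\\hline
k&0&-1&1&-2&-1&1&1
\end{array}
\]
Call the signal \emph{low} if $k\le-1$ and \emph{high} if $k\ge1$. A low signal is below all old thresholds, and a high signal is above them. From time $\tau+1$ on, the old cells receive low, high, low, low, and then high forever.

All old weights are positive, so an old cell at $0$ restarts on a low signal and stays at $0$ on a high one. A cell with direction $1$ is therefore at $0$ after two consecutive high signals. A cell with direction $-1$ stops on a low signal and not on a high one, so its set of possible states evolves as
\[
\{-1,0,1\}\xrightarrow{\rm low}\{0,1\}\xrightarrow{\rm high}\{-1,0\}\xrightarrow{\rm low}\{1\}\xrightarrow{\rm low}\{0\}\xrightarrow{\rm high}\{0\}.
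\]
Thus every cell reaches $0$ and stays there.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pspace}}

\paragraph{Hardness.}
Consider programs with $N$ instructions acting on $m$ bits. An instruction either writes a constant to a specified bit and jumps, or branches on a specified bit, or halts. Deciding whether such a program halts from a given memory is PSPACE-hard. Indeed, one can keep the tape of a polynomial-space Turing machine in the bits, keep its state and head position in the instruction counter, and loop forever upon rejection.

We turn a program into a machine with all $g_j=1$. Writes are performed by Lemma~\ref{lem:write}. To branch on bit $j$, the machine does the following.
\begin{enumerate}
\item It runs the levels $(0,0)$ and stores the first of the two readings in its control state.
\item It writes $-1$ to cell $j$.
\item It runs $(0,0)$ again and compares the first reading with the stored one. They agree exactly when the cell originally held $-1$.
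\item If they differ, it writes $1$ back to cell $j$. It then takes the appropriate branch.
\end{enumerate}
This uses $Q=O(Nm)$ control states, so there are at most $GQ=O(Nm^2)$ jumps. We give the halting state level $0$ and number $0$. Every routine has even length, so Lemma~\ref{lem:stop} applies. Lemmas~\ref{lem:control}, \ref{lem:stop} and~\ref{lem:real} now produce, in polynomial time, a two-point SLAR game and an initial sign vector. By Lemma~\ref{lem:limit}, AT converges from that vector if and only if the program halts.

\paragraph{Membership.}
We first bound the bit length of $w=W(s)$. Let $\mathcal A$ be the affine space of vectors that have margin $1$ at every support point where $w$ has margin $1$. Near $w$, the restriction of $\mathcal L_s$ to $\mathcal A$ is
\[
v\mapsto\PP(M<1)-v^\top\bar z+\tfrac\lambda2\|v\|_2^2,\qquad\bar z=\E[\one\{M<1\}(z-s)],
\]
where $M$ is the margin of $w$. So $w$ is the orthogonal projection of $\bar z/\lambda$ onto $\mathcal A$. The support points and their probabilities have a common denominator of polynomial length, so $\bar z$ has polynomial length. The space $\mathcal A$ is defined by at most $d$ of its equations. Hence the length of $w$ is bounded by a fixed polynomial in the input size.

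We can therefore compute $W(s)$ in polynomial space, by enumerating the rational vectors of that length and evaluating $\mathcal L_s$ at each as a sum over the support. Running $3^d$ rounds and testing whether the sign vector is fixed decides convergence. This proves (a).

\paragraph{Long orbits.}
We build a binary counter with $g_j=2^{m-j}$. State $-1$ represents the digit one, and cell $1$ is the least significant digit of the counter. In the reading $c$, however, cell $1$ is the most significant digit. Let $i\in\{0,\dots,m\}$ be the number of leading ones in the $m$-digit expansion of $c$. It is a nondecreasing function of $c$, and it equals the length of the carry.

The counter starts at zero and repeats the following steps.
\begin{enumerate}
\item It runs the levels $(0,0)$ and obtains $i$ from the first reading.
\item If $i<m$, it writes $-1$ to cell $i+1$.
\item It writes $1$ to the cells $i,i-1,\dots,1$.
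\end{enumerate}
The last step uses one chain of $4m$ control states, shared by all values of $i$. So $Q=O(m)$. Only one control state has a transition that depends on $c$, so there are at most $Q+m$ jumps. Lemmas~\ref{lem:control} and~\ref{lem:real} give a game with $d=O(m)$ in which at least $2^m$ different sign vectors recur forever. The cycle of AT thus has length at least $2^m$.

If the counter instead halts when $i=m$, Lemma~\ref{lem:stop} gives a game with $d=O(m)$ in which AT converges only after at least $2^m$ rounds. The remaining dimensions are obtained by adding cells that start at $0$ and never restart. This proves (b). \qed

\section{DEPENDENT FEATURES}\label{app:dep}

\subsection{Proof of Proposition~\ref{prop:generic}}
Suppose that $w^*$ has no zero coordinate. We argue as \citet{bose} do for the logistic loss. The functions $\mathcal R$ and $\mathcal L_{\sign w^*}$ agree near $w^*$, so convexity gives $w^*=W(\sign w^*)$.

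For the converse, Lemma~\ref{lem:limit} shows that it suffices to prove that $\{\mu:W(s)_j=0\}$ is a null set for each $s$ and $j$. This set is closed by Lemma~\ref{lem:stable}. Fix all coordinates of $\mu$ except $\mu_j$. If $W(s)_j=0$, then $W(s)$ is the minimizer of $\mathcal L_s$ on $\{w_j=0\}$. Neither this minimizer nor its margin $M$ depends on $\mu_j$. Since $\xi$ has a density, $\PP(M=1)=0$, and Lemma~\ref{lem:kkt} gives
\[
(\mu_j-\varepsilon s_j)\,\PP(M<1)+\E[\one\{M<1\}\xi_j]=0,\qquad\PP(M<1)>0 .
\]
At most one value of $\mu_j$ satisfies this equation. Fubini's theorem completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:dep}}

\paragraph{A block automaton.}
We use the alternating block partition of \citet{toffoli}. Take a Turing machine that stays within $N$ tape cells, where $N\ge4$ is even, and that runs forever unless it accepts. Deciding acceptance is PSPACE-hard when $N$ is given in unary. Arrange the tape on the ring $\mathbb{Z}_N$. Each position holds a tape symbol. The position of the head also holds the state and the direction of the next move. Let $\Gamma$ be the set of possible contents of a position.

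At time $t$, split the ring into blocks $(i,i+1)$ with $i\equiv t\pmod2$, and update each block as follows. If it contains the accepting state or an empty position, both its positions become empty. Otherwise, if it contains a single head, pointing to the other position of the block, the head moves there and performs one step of the machine. Any other block is unchanged. Until acceptance, the head moves at least once in every two rounds. Once a block is empty, the empty region grows in each round until it covers the ring. So the ring becomes empty if and only if the machine accepts.

A \emph{place} is a triple in $\mathbb{Z}_N\times\Gamma\times\mathbb{Z}_2$. Let $S_t$ be the set of places $(i,\gamma,t\bmod2)$ such that position $i$ holds $\gamma$ at time $t$. Create a \emph{rule} $k$ for each block $(i,i+1)$ and each pair of contents that the update does not erase. Its input set $I_k$ consists of the two corresponding places with parity $i\bmod2$. Its output set $O_k$ consists of the two updated places with the opposite parity. Let $K\ge1$ be the number of rules. Call rule $k$ \emph{enabled} at time $t$ if $I_k\subseteq S_t$. By construction:
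\begin{itemize}
\item the sets $I_k\cup O_k$ of the enabled rules are pairwise disjoint;
\item $O_k\cap S_t=\emptyset$ for each enabled rule;
\item $S_{t+1}$ is the union of the sets $O_k$ over the enabled rules.
\end{itemize}
Because of the parity coordinate, $S_t$ is eventually constant if and only if the machine accepts.

\paragraph{The data.}
Use one feature for each place and one for each rule. Let $\one_S$ denote the indicator vector of a set $S$ of features, and let $\eta=1/42$. Let $z^0$ equal $1+\eta$ on places and $12+8\eta$ on rules. Define
\[
g^k=\one_{\{k\}}-3\cdot\one_{I_k}-\one_{O_k},\qquad z^k=z^0+Kg^k\quad(1\le k\le K),\qquad z^{K+1}=z^0+3K^2\one .
\]
For now, let $z$ be uniform on these $K+2$ points. Take $\varepsilon=1$ and $\lambda=1/(K+2)\ge1/d$. Every entry of $K\sum_kg^k$ is at least $-3K^2$, so $\mu\ge z^0$ coordinatewise and all features are robust. Note that $\|g^k\|_2^2=21$, that all inner products $(g^k)^\top g^{k'}$ are nonnegative, and that the vectors of distinct enabled rules are orthogonal.

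\paragraph{One round.}
Let $s$ equal $-1$ on $S_t$ and $1$ elsewhere, and put $r=z^0-s$. Then
\[
(g^k)^\top r=11-6|I_k\cap S_t|-2|O_k\cap S_t| .
\]
This equals $-1$ if $k$ is enabled, and is at least $1$ otherwise. Let
\[
v=r+\frac1{21}\sum_{k\text{ enabled}}g^k .
\]
Then $(g^k)^\top v=0$ for enabled $k$, and $(g^k)^\top v\ge1$ for all other $k$. In particular, $v^\top r=\|v\|_2^2$. Also $\one^\top v\ge11K-K/3>0$. Hence $v^\top(z^j-s)\ge\|v\|_2^2$ for $0\le j\le K+1$. The point $s+v$ is a convex combination of $z^0$ and the points $z^k$ of the enabled rules, so it is the point of the convex hull nearest to $s$. Since $\|v\|_2\ge11$, Lemma~\ref{lem:near} gives $W(s)=v/\|v\|_2^2$.

On $S_{t+1}$ we have $v_i=\eta-1/21=-\eta$. On the inputs of the enabled rules, $v_i=2+\eta-1/7$. On all other features, $v_i\ge r_i\ge\eta$. Thus $\sign W(s)$ equals $-1$ on $S_{t+1}$ and $1$ elsewhere, and AT follows the automaton.

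\paragraph{Adding a density.}
Since $\|v\|_2\le\|r\|_2\le12\sqrt d$, every coordinate of $W(s)$ along the orbit has absolute value at least $\eta/(144d)$. Add to $z$ independent noise that is uniform on $[-\tau,\tau]^d$, and put $x=yz$ with an independent uniform label. The mean $\mu$ is unchanged. By Lemma~\ref{lem:stable}, an inverse-polynomial $\tau$ preserves every sign along the orbit. Start AT from the sign vector that encodes $S_0$. By Lemma~\ref{lem:limit}, it converges if and only if the machine accepts. \qed

\end{document}
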